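# Some room between the rock and the hard place: beating 4/3 for the metric two-to-one assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the two-to-one assignment problem, $2n$ red points and $n$ green points must be partitioned into triples of two red points and one green point. We consider the case where a triple costs its perimeter and the distances satisfy the triangle inequality. Goossens, Polyakovskiy, Spieksma and Woeginger gave a $4/3$-approximation algorithm for this case, and asked whether a smaller ratio is possible. We show that it is: a deterministic polynomial time algorithm achieves the ratio $4/3-10^{-121}$. The algorithm builds a linear program on the dual solution of a perfect matching problem, and rounds a matching and an assignment jointly. Its running time is a polynomial of very large degree.

**Keywords** Assignment problem · Matching polytope · Triangle inequality · Approximation

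## 1 Introduction

An instance of the problem Δ-DECOM consists of a set $R$ of $2n$ red points, a set $G$ of $n$ green points, and non-negative symmetric rational distances $d_{uv}$ that satisfy the triangle inequality. A triple with red points $i,j$ and green point $g$ costs

$$c_{ijg}=d_{ij}+d_{ig}+d_{jg}.$$

We look for a partition of $R\cup G$ into $n$ such triples of minimum total cost.

Goossens et al. (2012) introduced the problem as an intermediate between the axial three-index assignment problem (3AP) and three-dimensional matching. They list applications in satellite refueling, chromosome pairing and sports scheduling. Related problems have since arisen in ride sharing (Bei and Zhang 2018; Luo and Spieksma 2020) and in fair clustering (Chierichetti et al. 2017).

Let us review what is known. Crama and Spieksma (1992) obtained the ratio $4/3$ for 3AP with metric perimeter costs, and Bandelt et al. (1994) treated more than three indices. The 3AP is NP-hard in the plane under every norm (Spieksma and Woeginger 1996; Ćustić et al. 2015). Goossens et al. (2012) proved that Δ-DECOM is APX-hard, and analyzed two heuristics. Heuristic TP assigns two red points to every green point by solving a transportation problem. Heuristic MA computes a minimum weight perfect matching of the red points, and then assigns the pairs optimally to the green points. The better of the two has worst case ratio exactly $4/3$. The paper closes by asking whether any algorithm does better. To our knowledge, no smaller constant has been published.

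### 1.1 Our result

**Theorem 1.1** *There is a deterministic polynomial time algorithm for Δ-DECOM whose solution costs at most $(4/3-10^{-121})\,\mathrm{OPT}$.*

Both heuristics combine a matching of the red points with an assignment of red points to green points. They waste cost when the two edges at a red point lead in different directions (Sect. 2). Our proof recovers a constant fraction of this waste in three stages.

- If both heuristics are nearly tight, then the optimal solution contains a nearly minimum red matching. About half of the odd cuts in the matching dual, counted by weight, are then crossed by only one optimal triple (Sect. 3).
- Inside a typical such cut, dynamic programming can align the matching and the assignment over a length proportional to the diameter. A linear program combines these local solutions (Sect. 4).
- We round the matching and the assignment in many steps, and correlate them only rarely. A correlated step aligns them. Since such steps are rare, they do not destroy the alignment obtained earlier (Sects. 5 and 6). No factor depending on the number of scales or levels is lost.

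Several ingredients come from earlier work. The geometric reading of the matching dual is that of Jünger and Pulleyblank (1995). Svensson et al. (2020) organize an approximation algorithm around a laminar dual solution. Dynamic programming over nested cuts with few edges, with linear programs between them, follows Traub and Vygen (2019) and Zenklusen (2019). We also use shifting (Baker 1994), tight cuts (Edmonds et al. 1982), and counting arguments for extreme points (Lau et al. 2011).

The following constants are used throughout; we have not optimized them.

$$K=12000,\quad \alpha=10^{-7},\quad k=1000,\quad \tau_0=\frac1{500k^2},\quad \kappa=\frac{\tau_0}{20}=10^{-10},$$
$$\theta=10^{-58},\quad b=270,\quad \varepsilon=10^{-121}.$$

## 2 Preliminaries

We replace every green point by two *slots* at the same location. A *slot edge* joins a red point to a slot, and an *assignment* is a perfect matching of slot edges. Later we add an even number of extra copies of every red point; a red point also counts as a copy of itself. A *pair edge* joins two copies of red points, and a *pairing* is a perfect matching on all copies. For an edge set or edge vector $x$, we write $d(x)$ for its total length. We write $\partial U$ for the edges with exactly one end in $U$.

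A *corner at $i$* consists of a pair edge from a copy of $i$ to a copy of some $j\ne i$, together with a slot edge $ig$. Its *leg* is

$$\ell(i;j,g)=\tfrac12(d_{ij}+d_{ig}-d_{jg}).$$

Note that $0\le \ell(i;j,g)\le d_{ig}$ and $\ell(i;j,g)+\ell(j;i,g)=d_{ij}$.

**Lemma 2.1** *Let $M$ be a pairing and $F$ an assignment. Let $\ell_i$ be the largest leg of a corner at $i$ with edges in $M$ and $F$. Then a solution of cost at most $2d(M)+d(F)-\sum_i\ell_i$ can be found in polynomial time.*

*Proof* Identify all copies of each red point and delete loops. Every red point then has odd degree in $M$. At each $i$, mark the end of an edge attaining $\ell_i$, and pair up the other edge ends. This gives $n$ edge-disjoint trails whose ends match the red points.

Suppose the trail from $i$ starts with $ij$, has length $L$ and ends in $i'$, and let $ig\in F$. Then

$$c_{ii'g}\le L+d_{ig}+(L-d_{ij}+d_{jg})=2(L+d_{ig}-\ell_i).$$

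Assign every pair $\{i,i'\}$ with weight $1/2$ to the green point of $i$, and with weight $1/2$ to that of $i'$. This fractional assignment of pairs to green points obeys the stated bound. Hence so does an optimal integral one. □

Fix an optimal solution, with red matching $M^*$ and assignment $F^*$. Put $J^*=d(M^*)$ and $\Phi^*=d(F^*)$, so that $\mathrm{OPT}=J^*+\Phi^*$. Let $J$ be the minimum length of a perfect matching on $R$. Goossens et al. (2012) show $\mathrm{TP}\le2\Phi^*$, and Lemma 2.1 gives $\mathrm{MA}\le 2J+\Phi^*$.

Our algorithm returns the best of TP, MA and the solutions constructed below. We may therefore assume that both $2\Phi^*$ and $2J+\Phi^*$ exceed $(4/3-\varepsilon)\mathrm{OPT}$. These two inequalities imply

$$J^*-J<\tfrac34\varepsilon\,\mathrm{OPT},\qquad (\tfrac13-\varepsilon)\mathrm{OPT}<J^*<(\tfrac13+\tfrac\varepsilon2)\mathrm{OPT}.$$

In particular $J>0$. After scaling to $J=1$ we have

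$$1\le J^*\le1+3\varepsilon,\qquad \Phi^*\le2+16\varepsilon,\qquad 3-5\varepsilon\le\mathrm{OPT}\le3+16\varepsilon. \tag{1}$$

Let $\mathrm{PM}(H)$ denote the perfect matching polytope of a multigraph $H$. An odd set $U$ is *tight* for $x\in\mathrm{PM}(H)$ if $x(\partial U)=1$. We use three standard facts (Edmonds 1965; Grötschel et al. 1988; Lau et al. 2011).

**(P1)** The affine hull of the minimal face containing $x$ is defined by the zero coordinates of $x$ and by the equations of a laminar family of tight sets that includes all singletons.

**(P2)** If $U$ is tight, then on the edges meeting $U$ we have $x=\sum_{e\in\partial U}x_ex^e$. Here $x^e$ is a convex combination of matchings that cover $U$ and leave it only through $e$. Conversely, contract some disjoint odd sets and take a point $x'$ in the perfect matching polytope of the contracted graph. Filling each set with $\sum_e x'_ex^e$, for any vectors $x^e$ of this kind, gives a point of $\mathrm{PM}(H)$.

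**(P3)** For rational polytopes, polynomial time optimization and separation are equivalent. Either one lets us write a given point as a convex combination of vertices in polynomial time. Both are available for $\mathrm{PM}(H)$.

## 3 Moats and cells

### 3.1 The moat tree

Run the blossom algorithm of Edmonds (1965) on $R$, starting from zero dual values. It returns a laminar family $\mathcal B$ of odd sets, including all singletons, and values $u_B$ with $\sum_Bu_B=J=1$. They satisfy

$$t(i,j):=\sum_{B:\,|B\cap\{i,j\}|=1}u_B\le d_{ij}.$$

For every non-singleton $B$, its maximal proper subsets in $\mathcal B$ are connected to each other by edges with $t(i,j)=d_{ij}$.

All values $u_B$ are non-negative, including those of singletons. Indeed, $u_{\{i\}}$ decreases only while $i$ has tight edges to points $j,j'$ in two different outer blossoms. At such a time, $t(j,j')\le d_{jj'}\le d_{ij}+d_{ij'}=t(j,j')+2u_{\{i\}}$.

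Represent $\mathcal B$ by a tree $T$ with root $R$, where the edge above $B$ has length $u_B$. We regard $T$ as a continuous tree with distance $t$, and write $|\cdot|$ for length. Thus $|T|=1$.

Next we place each green point $g$ in $T$. For every red $i$ whose distance from the root exceeds $d_{ig}$, consider the point at distance $d_{ig}$ above $i$. Any two of these points are comparable, since otherwise $t(i,j)>d_{ig}+d_{jg}$. We put $g$ at the lowest one, and call the corresponding $i$ its *anchor*. If there is no such point, we put $g$ at the root.

Then $t(u,v)\le d_{uv}$ holds for all input points. For a red point at or below $g$ this is immediate. For any point $v$ not strictly below $g$, the anchor $i$ gives $t(g,v)=t(i,v)-d_{ig}\le d_{gv}$. We apply this first to red $v$ and then to green $v$.

A *moat* is a point $x$ of $T$ that is neither a node nor the position of a green point. Let $V(x)$ be the set of red points and slots below $x$. An edge *crosses* $x$ if it lies in $\partial V(x)$. Let $\mu(x)$ and $\nu(x)$ count the edges of $M^*$ and of $F^*$ that cross $x$. The number $\mu(x)$ is odd, and

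$$\int(\mu-1)\le J^*-1\le3\varepsilon,\qquad\int\nu\le\Phi^*. \tag{2}$$

For an optimal triple $(i,j,g)$, its *junction* $m$ is the point of the tree path $[i,j]$ at distance $\min\{\ell(i;j,g),t(i,j)\}$ from $i$. Thus $t(i,m)\le\ell(i;j,g)$ and $t(j,m)\le\ell(j;i,g)$. A moat $x$ is *clean* if $\mu(x)=1$ and $x$ lies on none of the paths $[m,g]$. For a clean moat $x$ and a red point $i$ whose triple has junction $m$,

$$\text{the edge of }F^*\text{ at }i\text{ crosses }x\iff x\in[i,m]. \tag{3}$$

In particular $\nu(x)=1$.

**Lemma 3.1** *The clean moats have total length at least $1/2-13\varepsilon$.*

*Proof* Consider an optimal triple, and put $s=d_{ij}-t(i,j)$. The junction lies on $[i,g]$ or on $[j,g]$, say on the former. Since $t(i,m)\ge\ell(i;j,g)-s$, we get

$$t(m,g)\le\tfrac12(d_{ig}+d_{jg}-d_{ij})+s.$$

Summed over all triples, this is at most $\frac12(\Phi^*-J^*)+3\varepsilon$. By (2), the moats with $\mu>1$ have length at most $3\varepsilon/2$. Now apply (1). □

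### 3.2 Cells

For a moat $x$, let $h(x)$ be the largest tree distance from $x$ to a red point below it. Put

$$D_0(x)=2h(x)+\max\{d_{ij}: i,j\in V(x)\text{ red}\}.$$

The *size* $D(x)$ is the smallest power of two that is at least $D_0(x)$. Passing to anchors shows that

$$t(u,x)+d_{uv}+t(v,x)\le D_0(x)\qquad\text{for all }u,v\in V(x). \tag{4}$$

The *depth* of $x$ is the integral of $1/D$ along the path from the root to $x$. Given an *offset* $s\in[0,1)$, a *cell* is a moat of size at least $\varepsilon/(2n)$ whose depth lies in $s+\mathbb Z$. We exclude the finitely many offsets that would put a cell on a node or on a green point. The moats of smaller size have total length at most $\varepsilon$. For a family $\mathcal A$ of cells, $D(\mathcal A)$ denotes the sum of their sizes.

The function $D_0$ grows at rate at least 2 towards the root. Hence a cell $S'$ below a cell $S$ satisfies

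$$D_0(S)\ge e^2D_0(S')\ge7D_0(S'),\qquad D(S)\ge4D(S'),\qquad t(S',S)\ge D(S'). \tag{5}$$

In particular there are polynomially many cells. The *children* of $S$ are the highest cells below $S$. The *zone* $T_S$ is the part of $T$ at or below $S$ that is not below a child.

We now define a function along which a cell $S$ can be swept. If $v\in V(S)$ lies in a child $S'$, put $o(v)=t(v,S')$; otherwise put $o(v)=0$. Give a pair $u,v\in V(S)$ the *reduced length* 0 if both lie in the same child, and $d_{uv}-o(u)-o(v)$ otherwise. The reduced length is at least $|[u,v]\cap T_S|$.

Choose red points $i_0,j_0\in V(S)$ at maximum distance. Let $\sigma(v)$ be the shortest path distance from $i_0$ to $v$ under the reduced lengths. Then $\sigma$ is constant on every child, and $|\sigma(u)-\sigma(v)|\le d_{uv}$. For $x\in T_S$ define

$$I(x)=\bigcup_{i\text{ red, below }x}\{r\in\mathbb R:\ |r-\sigma(i)|\le t(i,x)-o(i)\}.$$

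For a real number $r$, the set $\{x\in T_S:r\in I(x)\}$ is closed upwards. Let $N(r)$ be the number of its lowest points.

**Lemma 3.2**

(a) *Every $I(x)$ is an interval. For all but finitely many $r$, the number $r$ is an endpoint of $I(x)$ at each of the $N(r)$ lowest points $x$. Moreover $\int N(r)\,dr\le2|T_S|$.*

(b) *We have $|I(S)|\ge D(S)/7$. Consequently, all cells together have size at most 14.*

*Proof* (a) At the bottom of the zone, $I(x)$ is a single point. Along an edge of $T$, both endpoints move outwards at unit speed. At the node of a blossom, consider a tight edge $ij$ between two of its sub-blossoms. Its reduced length is the sum of the two radii around $\sigma(i)$ and $\sigma(j)$, so the two intervals meet. Thus $I(x)$ is the connected union of the intervals arriving from below. New values enter only through the moving endpoints, which proves (a).

(b) Take a shortest reduced path from $i_0$ to $j_0$. Let $Y$ be the part of $T_S$ that lies above some point of this path. Then $|Y|\le\sigma(j_0)+t(i_0,S)-o(i_0)\le|I(S)|$.

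For $0<a<1$, consider the moats of $Y$ whose depth exceeds that of $S$ by $a$. Every child visited by the path lies below one of them. Walking along the path, shortcut it from its first to its last point in each such $V(x)$. By (4),

$$d_{i_0j_0}\le\sigma(j_0)+\sum_xD(x).$$

The average of the last sum over $a$ is at most $|Y|$. Hence $d_{i_0j_0}\le2|I(S)|$.

A red point attaining $h(S)$, together with (5), gives $2h(S)\le|I(S)|+D_0(S)/7$. Therefore $\frac67D_0(S)\le3|I(S)|$, and so $|I(S)|\ge D(S)/7$. Finally $|I(S)|\le2|T_S|$ by (a), and the zones do not overlap. □

Define $X=\sum_SD(S)(\mu(S)-1)$, where the sum runs over all cells.

**Lemma 3.3** *One can compute polynomially many offsets, one of which satisfies*

$$D(\text{clean cells})\ge\tfrac14,\qquad\sum_SD(S)\nu(S)\le300,\qquad X\le420\varepsilon.$$

*Proof* Choose the offset uniformly at random. For any function $p$ on moats, the expectation of $\sum_SD(S)p(S)$ is the integral of $p$ over the moats of size at least $\varepsilon/(2n)$. By Lemma 3.1 and (2), the quantity

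$$D(\text{clean cells})-\frac1{21}\sum_SD(S)\nu(S)-\frac X{30\varepsilon}$$

has expectation at least $1/4$. Its first term never exceeds 14. So every offset for which the quantity is at least $1/4$ satisfies the lemma.

As a function of the offset, the quantity changes only when a cell passes a node, a green point, a jump of $D$, or the junction of some possible triple. It suffices to take one offset between any two consecutive breakpoints. □

The algorithm tries all these offsets. We analyze the one provided by Lemma 3.3.

### 3.3 Making all cells tight

For every cell $S$ and red point $i\in V(S)$, we add two copies of $i$, called its *twins at $S$*. Let $W(S)$ consist of the red points of $V(S)$ and all twins at cells strictly below $S$. These sets are odd and form a laminar family. When we consider pair edges leaving a set $Z\subseteq V(S)$, a vertex of $W(S)$ counts as a member of $Z$ if the point it copies does.

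**Lemma 3.4** *There is a pairing $M^+$ of length at most $J^*+X$ with exactly one edge leaving every $W(S)$. Each edge $ij\in M^*$ is represented in $M^+$ by an edge between copies of $i$ and $j$.*

*Apart from exceptional cells of total size at most $X$, every cell $S$ with $\mu(S)=1$ has the following property. If $Z\subseteq V(S)$ splits no child, then the edges of $M^+$ leaving $Z$ are exactly the representatives of the edges of $M^*$ leaving $Z$.*

*Proof* Start with $M^*$, and match every twin to its partner. Process the cells from the bottom up. When $S$ is reached, the edges leaving $W(S)$ are $\mu(S)$ representatives.

As long as at least three remain, take two of them, $uu'$ and $vv'$, with $u,v\in W(S)$. Let $u_1,u_2$ and $v_1,v_2$ be the corresponding twins at $S$. Replace

$$uu',\ vv',\ u_1u_2,\ v_1v_2\qquad\text{by}\qquad uv,\ u_1u',\ v_1v',\ u_2v_2.$$

The edges $u_1u'$ and $v_1v'$ are the new representatives. The length grows by at most $2D(S)$. No lower cell contains both $u$ and $v$, since it is already left by only one edge. Hence the number of edges leaving any other cell is unchanged.

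Declare exceptional the cells $S'$ below $S$ with $u\in W(S')$ or $v\in W(S')$. By (5), they have total size at most $2D(S)/3$. There are $(\mu(S)-1)/2$ operations at $S$, which gives both bounds.

If $\mu(S)=1$ and $S$ is not exceptional, then no representative had an end moved out of $W(S)$. Every other edge meeting $W(S)$ lies inside $W(S)$ and joins copies of points of one child. This gives the last assertion. □

## 4 The linear program

### 4.1 Plans

Fix a cell $S$. Let $H_S$ be the multigraph of pair edges obtained by contracting $W(S')$ for each child $S'$, and also the complement of $W(S)$. Put $L_r=\{v\in V(S):\sigma(v)\le r\}$. A set is *admissible* if it has the form

$$L_r\cup\bigl(L_{r'}\cap V(x)\bigr),\qquad-\infty\le r\le r'\le\infty,\quad x\in T_S.$$

There are polynomially many admissible sets, and none of them splits a child.

Consider a corner with points $i,j,g$. Take the part of $[i,j]\cap T_S$ within tree distance $\ell(i;j,g)$ of $i$. Its length, rounded down to a multiple of $\alpha D(S)/(2n)$, is the *gain* of the corner in $S$. The gain is at most the leg and at most $D(S)$.

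A *plan* $\omega$ for $S$ consists of the following data.

1. A vector $y^\omega\in\mathrm{PM}(H_S)$.
2. A vector $f^\omega\ge0$ on the slot edges meeting $V(S)$, and numbers $\lambda^\omega_{S',e}\ge0$ for cells $S'$ below $S$ and slot edges $e\in\partial V(S')$. For all $v\in V(S)$ they satisfy
$$f^\omega(\partial v)+\sum_{S':\,v\in V(S')}\ \sum_{e\not\ni v}\lambda^\omega_{S',e}=1,\qquad\sum_{S':\,v\in V(S')}\lambda^\omega_{S',e}\le f^\omega_e\quad\text{for all }e\ni v. \tag{6}$$
3. A chain of admissible sets that ends with $V(S)$. On the edges leaving any one of these sets, $y^\omega$ and $f^\omega$ take only the values 0 and 1, with at most $K$ ones in total. Exactly one slot edge of value 1 leaves $V(S)$; it is the *exit* of $\omega$.
4. A set of corners at distinct red points, with positive gains that add up to at least $\alpha D(S)$. Both edges of each corner have value 1, and its pair edge leaves some set of the chain. For each child, at most one corner has its slot edge inside that child.

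The number $\lambda^\omega_{S',e}$ is the extent to which $\omega$ delegates the interior of $S'$ to a plan with exit $e$.

Let the *load* of $S$ be the sum of $|T_S|$, of $\int_{T_S}(\mu+\nu)$, and of the lengths of all edges of $M^*\cup F^*$ that lie inside $V(S)$ but not inside a child. The loads add up to at most $1+2\,\mathrm{OPT}\le7.1$.

A cell is *usable* if it is clean and not exceptional, has load at most $100D(S)$, and satisfies

$$\sum_{S'\text{ child of }S}D(S')(\mu(S')-1)\le\alpha D(S). \tag{7}$$

The usable cells have total size at least $1/4-0.071-X-X/\alpha\ge1/8$.

**Lemma 4.1** *Every usable cell $S$ has a plan of the following form. The vector $y^\omega$ is the restriction of $M^+$. The plan delegates the highest usable cells below $S$, with their exits in $F^*$. The vector $f^\omega$ consists of the edges of $F^*$ that meet $V(S)$ and do not lie inside a delegated cell.*

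*Proof* Conditions 1 and 2 are immediate. We must find the chain and the corners.

For $r\in I(S)$, add to $N(r)$ the number of edges of $M^*\cup F^*$ between $L_r$ and $V(S)\setminus L_r$. Call $r$ *sparse* if this sum is at most 2800. The sum is a step function of $r$, and its integral is at most twice the load. By Lemma 3.2(b), the sparse values have measure at least $D(S)/14$.

By Lemma 3.2(a), almost every sparse value is an endpoint of some $I(x)$. Endpoints move at unit speed. So the moats $x\in T_S$ for which $I(x)$ contains an interval of sparse values have length at least $D(S)/28$. Choose a finite set $\Gamma$ of sparse values so fine that $I(x)$ meets $\Gamma$ for a set of moats of length at least $D(S)/30$. Discard from this set the moats with $\mu(x)+\nu(x)>6000$. The remaining set $Y$ has length at least $D(S)/60$.

The values in $\Gamma$ cut the real line into intervals $(r,r']$. For each $x\in Y$, choose an edge of $M^*$ that crosses $x$, and let $v$ be its end in $V(x)$. Allocate $x$ to the interval that contains $\sigma(v)$. Since $I(x)$ contains both $\sigma(v)$ and a member of $\Gamma$, it contains $r$ or $r'$.

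Hence the moats allocated to $(r,r']$ lie on at most $N(r)+N(r')\le5600$ upward paths. Keep those on the path that carries the largest length. Altogether we keep moats of length at least $D(S)/336000\ge3\alpha D(S)$.

The chain consists of $V(S)$, the sets $L_r$ with $r\in\Gamma$, and the sets $Z_x=L_r\cup(L_{r'}\cap V(x))$ for the kept moats $x$. These sets are nested. Each is left by at most $2\cdot2802+6000\le K$ edges of $M^*\cup F^*$, and Lemma 3.4 transfers this count to $M^+$. The edge chosen for a kept moat $x$ leaves $L_r$ or $Z_x$.

The moat $x$ lies on $[i,m]$ for one end $i$ of that edge, where $m$ is the junction of its triple. Take the corner at $i$ formed by the representative of the edge and by the edge of $F^*$ at $i$. If $i\notin V(S)$, then $S\in[i,m]$, so the slot edge crosses $S$ by (3). If $i$ lies in a clean cell below $S$, then the slot edge crosses that cell for the same reason. Thus the slot edge has value 1 in $f^\omega$.

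Before rounding, the gains of these corners add up to at least $3\alpha D(S)$. Rounding loses at most $\alpha D(S)$. At most $\mu(S')$ of the corners have their slot edge inside a given child $S'$, and each of them has gain at most $D(S')$. By (7), keeping only one per child loses at most another $\alpha D(S)$. □

### 4.2 Combining the plans

Besides plans we allow *idle plans*, which consist of a perfect matching of $H_S$ with $f=\lambda=0$. There is also one *root plan*, of weight 1. It consists of variables $f,\lambda\ge0$ that satisfy (6) on all red points and slots.

The linear program has a weight $z_\omega\ge0$ for every plan and idle plan, and a vector $y$ in the convex hull of all pairings. Let $q_S$ be the total weight of the non-idle plans for $S$. Let $f^\circ=\sum_\omega z_\omega\bar f^\omega$, where the bar deletes the exit and the sum includes the root plan. We maximize $\sum_SD(S)q_S$ subject to

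$$\sum_{\omega\text{ for }S}z_\omega=1,\qquad y|_{H_S}=\sum_{\omega\text{ for }S}z_\omega y^\omega\qquad\text{for all }S, \tag{8}$$

$$\sum_\omega z_\omega\lambda^\omega_{S,e}=\sum_{\omega\text{ for }S\text{ with exit }e}z_\omega\qquad\text{for all }S,e, \tag{9}$$

$$2d(y)+d(f^\circ)\le4+900\varepsilon,\qquad\sum_SD(S)f^\circ(\partial V(S))\le300. \tag{10}$$

By (8), every set $W(S)$ is tight for $y$.

**Lemma 4.2** *The linear program has value at least $1/8$. An optimal solution with polynomially many plans can be found in polynomial time.*

*Proof* Give weight 1 to the plans of Lemma 4.1. Use the restrictions of $M^+$ as idle plans for the other cells. Let the root plan delegate the highest usable cells and follow $F^*$ elsewhere. Then $y=M^+$ and $f^\circ=F^*$. The constraints hold by (1) and Lemmas 3.3 and 3.4.

All constraints are linear in the weighted averages of the plans of each cell. By (P3), it therefore suffices to optimize a linear function of $(y^\omega,f^\omega,\lambda^\omega)$ over the plans for one cell. We use dynamic programming along the chain.

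A state consists of an admissible set $Z$, the at most $K$ edges of value 1 that leave it, and the gain collected so far. A transition to a larger set $Z'$ must agree on the edges that leave both sets. It guesses the corners at the red points of $Z'\setminus Z$. Their pair edges occur in the two states, so there are only $O(K)$ of them. The last transition also guesses the corner at a red point outside $V(S)$, if there is one.

Since no child is split, the remaining variables in $Z'\setminus Z$ are independent of those elsewhere. They are optimized by one matching problem and one linear program. The numbers of states and transitions are polynomial. □

From now on, "plan" means the root plan or a non-idle plan of positive weight in this solution.

## 5 Targets and hosts

Let $\omega'$ be a plan for $S'$ with exit $e$. Define $\lambda(\omega,\omega')$ as $\lambda^\omega_{S',e}$ times the share of $\omega'$ in the right-hand side of (9). Working from the bottom up, define the *completion* of a plan by

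$$\varphi^\omega=f^\omega+\sum_{\omega'}\lambda(\omega,\omega')\,\bar\varphi^{\omega'}. \tag{11}$$

By (6), the completion of a plan for $S$ has degree 1 at every point of $V(S)$, and it leaves $V(S)$ only through the exit. So the numbers of red points and slots in $V(S)$ differ by one. We call this difference the *sign* of $S$. The inner end of every exit belongs to the majority.

Fix a cell $S$, and consider the following random walk towards it. Start at the root plan. From a plan $\omega$, move with probability $\lambda(\omega,\omega')$ to a plan $\omega'$ for a cell at or above $S$; stop with the remaining probability. By (6), these probabilities add up to at most 1. By (9), the walk visits each such $\omega'$ with probability $z_{\omega'}$. It follows that the completion of the root plan is $f^\circ$, which is therefore a fractional assignment.

If $\Lambda(\omega,\omega')$ denotes the probability of reaching $\omega'$ from $\omega$, then

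$$\varphi^\omega\ge\sum_{\omega'\text{ for }S}\Lambda(\omega,\omega')\,\varphi^{\omega'}. \tag{12}$$

This follows by induction from (11), one edge at a time. If the edge lies inside the cell of the next plan, its contribution appears in the sum in (11). If it is the exit of the next plan, its contribution is covered by $f^\omega$, by the inequality in (6).

By Lemma 3.2 and (10), the cells with

$$q_S\ge1/500\qquad\text{and}\qquad f^\circ(\partial V(S))\le K$$

have total size at least $1/8-14/500-300/K\ge1/16$. Group them by the residue of $\log_2D(S)$ modulo $b$, and let $\mathcal Q$ be the group of largest total size. Then $D(\mathcal Q)\ge1/(16b)$. We view $\mathcal Q$ together with the root as a rooted tree. A member of $\mathcal Q$ is *linked* to an ancestor if the walk visits plans for both with probability at least $1/k^2$.

**Lemma 5.1** *One can choose disjoint families $\mathcal T$ of targets and $\mathcal H$ of hosts in $\mathcal Q$ as follows. The root counts as an additional host, and each target belongs to the lowest host above it. All targets have the same sign, and the targets of one host are pairwise disjoint. Moreover, one of two cases holds.*

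- *Case I: every target is linked to its host, and $D(\mathcal T)\ge\theta D(\mathcal Q)/(4k^2)$.*
- *Case II: $D(\mathcal T)\ge D(\mathcal Q)/(4k)$ and $D(\mathcal H)\le\theta D(\mathcal Q)$.*

*Proof* Call a member of $\mathcal Q$ *good* if it is linked to one of its $k$ nearest ancestors. Every member is linked to the root, so a member that is not good has $k$ ancestors in $\mathcal Q$. The visiting probabilities of its $k$ nearest ancestors add up to at least 2. By inclusion and exclusion, two of them are linked. Hence every member that is not good has a good ancestor within $k$ steps.

Suppose that the good members have total size at least $\theta D(\mathcal Q)$. Classify them by their sign, by the number $a\le k$ of steps to the nearest linked ancestor, and by their level modulo $k+1$. The class of largest total size is $\mathcal T$. The hosts are the members whose level is congruent to that of the targets minus $a$. This gives Case I.

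Otherwise, let the good members be the hosts. Classify the others by their sign and by the number of steps to the nearest good ancestor. The class of largest total size gives Case II. □

We attach a number $q$ and a vector $\varphi_C$ to every host $C$.

- In Case I, put $q=q_C$ and $\varphi_C=\sum_{\omega\text{ for }C}z_\omega\varphi^\omega$. For the root, $q=1$.
- In Case II, put $q=1$, and let $\varphi_C$ be a private copy of $f^\circ$ on the edges meeting $V(C)$.

In both cases $\varphi_C$ has degree $q$ on $V(C)$, and $\varphi_C(\partial V(C))\le K$. Put $\tau=q/k^2$, so that $\tau_0\le\tau\le1/2$.

Completions for disjoint targets of equal sign have disjoint supports. By (12), we can therefore choose weights $0\le x_\omega\le z_\omega$ for the plans of the targets of $C$ such that

$$\sum_{\omega\text{ for }S}x_\omega=\tau\quad\text{for each target }S,\qquad\varphi_C\ge\sum_\omega x_\omega\varphi^\omega. \tag{13}$$

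In Case I, we scale down the probabilities of visiting both $C$ and $\omega$. In Case II, we scale down the weights $z_\omega$.

## 6 Rounding

### 6.1 Faces of the matching polytope

The next lemma bounds the number of constraints that a face imposes on the edges at a few vertices. The size of the remaining graph plays no role.

**Lemma 6.1** *Let $x\in\mathrm{PM}(H)$. Let $A$ be a set of pairwise non-adjacent vertices, and let $E_A$ consist of the edges at $A$ with $x_e>0$. There are disjoint groups of edges of $E_A$, with a sign $\pm1$ on each edge, such that:*

(a) *The signed sum of $x$ over each group is an integer.*

(b) *Among the vectors on $E_A$ with signed sum zero on each group, those that extend to a direction of the minimal face of $x$ form a subspace of codimension at most $2|A|$.*

*Proof* Delete the edges with $x_e=0$, and take the laminar family from (P1). A direction is a vector $\xi$ with $\xi(\partial U)=0$ for all its members $U$. Write $x$ as a convex combination of perfect matchings. Each of them leaves every member exactly once.

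Members with the same non-empty intersection with $A$ form a chain, and there are at most $2|A|$ such chains. If a chain has smallest set $U$ and largest set $U'\ne U$, call $U'\setminus U$ its *ring*. The rings are disjoint and avoid $A$. Every member that avoids $A$ lies inside one ring or outside all rings. Call the maximal members of the latter kind *blocks*.

For each ring, form a bipartite graph with sides $\partial U$ and $\partial U'$. Join two edges if one of the matchings contains both. Consider the following equations.

1. $\xi(\partial U)=0$ for the smallest set $U$ of every chain.
2. $\xi(\partial B)=0$ for every block $B$.
3. For every component of each of the bipartite graphs, $\xi$ has equal sums on its two sides.

Every solution becomes a direction after changing it only inside rings and blocks. Indeed, by the equations of type 3, some linear combination of the matchings agrees with $\xi$ on $\partial U\cup\partial U'$. Its coefficients add up to $\xi(\partial U)=0$. Using this combination inside the ring satisfies the equations of all sets in the chain and of all members inside the ring. No other equation is affected. Blocks are treated in the same way.

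Now set aside the at most $2|A|$ equations of type 1. An edge in $\partial U\cap\partial U'$ forms a component on its own, with a trivial equation. Hence an edge occurs in the remaining equations at most once for each of its ends outside $A$, with coefficient $\pm1$. All these linear forms take integer values at $x$.

Eliminate the edges outside $E_A$ one by one. If an edge occurs in two equations, replace them by the sum or difference in which it cancels. If it occurs in one, delete that equation. What remains describes the projection to $E_A$. Its equations have disjoint supports, coefficients $\pm1$, and integer values at $x$. Their supports are the groups. □

### 6.2 One step

We process the hosts from the bottom up. Within a host $C$, we make one *step* for each size of its targets, in increasing order. Let $A$ be the targets of $C$ of the current size, and let $B$ be its larger targets. The step changes $y$ and $\varphi_C$ only inside $C$. It changes neither the weights $x_\omega$ of the targets in $B$ nor the pair edges meeting them. In particular, $y|_{H_S}$ keeps its initial value until the step of the target $S$.

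**The slot edges.** Write

$$\varphi_C=r+\sum_{\omega\text{ for }A\cup B}x_\omega\varphi^\omega, \tag{14}$$

where $r\ge0$ by (13). Let $u(\omega)$ be the outer end of the exit of $\omega$. Every $v\in V(C)$ satisfies

$$r(\partial v)+\sum_{\omega:\,u(\omega)=v}x_\omega=\begin{cases}q-\tau&\text{if }v\text{ lies in a target of }A\cup B,\\ q&\text{otherwise.}\end{cases} \tag{15}$$

Both right-hand sides are multiples of $\tau$.

**The pair edges.** For $S\in A$, extend every vector $y^\omega$ in (8) into the children of $S$, by applying (P2) to the current $y$. Call the extension $\hat y^\omega$. On the edges meeting $W(S)$ we then have

$$y=\sum_{\omega\text{ for }S}x_\omega\hat y^\omega+\sum_{e\in\partial W(S)}x_{S,e}\,\hat y^{S,e}. \tag{16}$$

The second sum collects the remaining weight in (8), grouped by the edge leaving $W(S)$.

Contract $W(S)$ for all $S\in A\cup B$. Unless $C$ is the root, also contract the complement of $W(C)$. Subdivide every edge twice. At each $S\in A$, replace the first segment of each edge $e$ by parallel copies, one for each term of (16) that leaves through $e$.

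Call the resulting graph $H$. The vector $y$ and the coefficients in (16) define a point of $\mathrm{PM}(H)$. In it, each plan $\omega$ for a target in $A$ has its own edge, of value $x_\omega$.

**The polytope.** Let $\Pi$ consist of all pairs of a point in $\mathrm{PM}(H)$ and a vector $r\ge0$ that satisfy (15) and $\sum_{\omega\text{ for }S}x_\omega=\tau$ for all $S\in A$. The following quantities are fixed at their current values:

- the edges of $H$ at the contracted vertices outside $A$;
- the weights of the plans for $B$;
- the weights of the plans whose exit leaves $V(C)$;
- the values of $r$ on $\partial V(C)$.

Write the current point as a convex combination of vertices of $\Pi$. By (14), (16) and (P2), each of these vertices gives a new fractional pairing $y$ and a new vector $\varphi_C$ with unchanged degrees. The averages of the new vectors are the old vectors. In particular, all tight sets remain tight.

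A target in $A$ is *served* at a vertex if it has a plan with $x_\omega\ge\kappa$ whose exit lies inside $V(C)$. Put $\beta=|B|$ if $C$ is the root, and $\beta=|B|+K$ otherwise.

**Lemma 6.2** *At every vertex of $\Pi$, at most $|A|/2+4\beta/\tau_0$ targets of $A$ are not served.*

*Proof* Consider the components of the graph on $V(C)$ formed by the edges with $r_e>0$. The *mass* of a component is the total weight of the plans for $A$ whose point $u(\omega)$ it contains. All these points lie on one side of the bipartition. A component is *small* if its mass is below $\tau/2$. At most $2|A|$ components are not small.

Add the equations (15) over one side of a component, and subtract those over the other side. This shows that the mass differs from a multiple of $\tau$ by at most the fixed weight incident to the component. Here the fixed weight comes from $r$ on $\partial V(C)$ and from the plans for $B$. For a small component, the mass is therefore at most this fixed weight.

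Call a plan for $A$ *stuck* if its exit leaves $V(C)$ or ends in a small component. The stuck plans have total weight at most $\varphi_C(\partial V(C))+\tau|B|\le\beta$.

Apply Lemma 6.1 to the contracted vertices of $H$, of which there are at most $|A|+\beta$. Call an edge at these vertices *immobile* if it belongs to a stuck plan or meets a contracted vertex outside $A$. The immobile edges have total value at most $2\beta$.

Call an edge *locked* if it is the only edge of its group that is not immobile. The edge of a plan has value at most $1/2$. If it is locked, then by Lemma 6.1(a) its value is at most the immobile value in its group. So the locked plans have total weight at most $2\beta$.

Let $m$ be the number of positive edges at the contracted vertices that are neither immobile nor locked. Every group that contains one of them contains at least two. Hence the vectors supported on these edges, with signed sum zero on each group, form a space of dimension at least $m/2$. Impose three further requirements.

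- The vector extends to a direction of the minimal face in $\mathrm{PM}(H)$. This takes at most $2(|A|+\beta)$ equations.
- It preserves $\sum_{\omega\text{ for }S}x_\omega$ for each $S\in A$. This takes $|A|$ equations.
- It preserves the mass of every component that is not small. This takes at most $2|A|$ equations.

Given such a vector, we can restore (15) by changing $r$ on a spanning tree of each component. We obtain a direction along which we can move both ways within $\Pi$. At a vertex it must vanish, and so $m\le10|A|+4\beta$.

A target that is not served has its entire weight $\tau$ on plans that are stuck, locked, or of weight below $\kappa$. These plans have total weight at most $3\beta+\kappa m\le10\kappa|A|+4\beta$. Since $\kappa=\tau_0/20$, the lemma follows. □

Distinct sizes in $\mathcal Q$ differ by a factor of at least $2^b$, and a target is smaller than its host. Multiplying $\beta$ by the current size and summing over all steps therefore gives at most $2K\,2^{-b}D(\mathcal Q)$. Whichever vertices are chosen, the served targets have total size at least

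$$\frac{D(\mathcal T)}2-\frac{8K}{\tau_0}2^{-b}D(\mathcal Q)\ \ge\ \frac{D(\mathcal T)}4. \tag{17}$$

Here we used $D(\mathcal T)\ge\theta D(\mathcal Q)/(4k^2)$, which holds in both cases of Lemma 5.1.

### 6.3 Passing from host to host

We maintain a global vector $f$ on the slot edges, starting from $f^\circ$.

**Case I.** Every change of $\varphi_C$ is added to $f$. When the host $C$ is finished, we decompose $\varphi_C$ according to the edge leaving $V(C)$, as in (P2). We replace the completion of each plan for $C$ by the normalized part with the same exit. We then recompute (11) for the plans above $C$.

The values on $\partial V(C)$ have not changed. So the new completions have weighted sum $\varphi_C$, and $f$ is again the completion of the root plan. A later host computes its vector $\varphi_C$ from the current completions. The proof of (12) applies (11) only to plans above the lower cell, and these have not been overwritten. Hence (13) holds when a host is reached. Throughout its steps, $f\ge\varphi_C$ and $f$ is a fractional assignment. We put $\rho=0$.

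**Case II.** The completions are never changed, and each host works on its private vector. We let $f_e$ be the value of $e$ in the lowest host that contains both its ends. This vector need not be a fractional assignment. To bound the cost of repairing it, put

$$\rho=2\sum_{C'\in\mathcal H}D(C')\bigl(f^\circ(\partial V(C'))+\varphi_C(\partial V(C'))\bigr),$$

where $C$ denotes the lowest host above $C'$. Initially $\rho\le4K\,D(\mathcal H)$.

**Lemma 6.3** *After the last step, one can compute a fractional assignment $\hat f$ with $\sum_ed_e|\hat f_e-f_e|\le\rho$.*

*Proof* Only Case II needs an argument. We repair the vectors $\varphi_C$ from the bottom up. For each highest host $C'$ below $C$, replace the values inside $V(C')$ by those of the repaired vector of $C'$. This creates degree errors within $V(C')$ of total absolute value at most $a=f^\circ(\partial V(C'))+\varphi_C(\partial V(C'))$.

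Remove weight from the inner edges at overfull points. The resulting deficits are equal on the two sides of the bipartition, because the replaced inner vector had the required degrees. Fill them with arbitrary inner slot edges. The total change is at most $2a$, and every inner edge has length at most $D(C')$. □

### 6.4 Correlating the two roundings

Put $p=\kappa^2$. In each step, consider the following experiment on the convex combination of vertices of $\Pi$.

- With probability $1-p$, draw two vertices independently. Take the new $y$ from the first, and the new $\varphi_C$ from the second.
- With probability $p$, draw one vertex and take both vectors from it. For each served target, choose a plan that serves it and *register* the corners of this plan.

In Case II, we do not register corners whose slot edge lies inside a host below $C$. Such a host lies below the target. By condition 4 on plans, each highest host $C'$ below $C$ costs us at most one corner, of gain at most $D(C')$. So the total gain omitted is at most $D(\mathcal H)$.

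When a corner with edges $e,e'$ is registered, we have $y_e\ge\kappa$ and $f_{e'}\ge\kappa$. Later steps may decrease these values. We control this with the function

$$\chi(s,s')=ss'-\frac p2\bigl(s(1-s)+s'(1-s')\bigr)$$

and the potential

$$\Psi=2d(y)+d(f)+2\rho-\frac15\sum_{\text{registered }(e,e')}\mathrm{gain}\cdot\chi(y_e,f_{e'}).$$

**Lemma 6.4** *The outcomes of the steps can be chosen deterministically, in polynomial time, so that finally $\Psi\le4-100\varepsilon$.*

*Proof* In one step, $y$, $f$ and $\rho$ are preserved in expectation. Consider a corner registered earlier, and let $v,v'$ be the variances of the new values of $y_e$ and $f_{e'}$. The independent draws contribute no covariance. So the expectation of $y_ef_{e'}$ falls by at most $p(v+v')/2$. The expectations of $y_e(1-y_e)$ and $f_{e'}(1-f_{e'})$ fall by exactly $v$ and $v'$. Hence $\chi(y_e,f_{e'})$ does not decrease in expectation.

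A newly registered corner has $\chi\ge\kappa^2-p/4\ge\kappa^2/2$, and registration happens with probability $\kappa^2$. So $\Psi$ falls in expectation by at least $\kappa^4/10$ times the least gain that any of the vertices would register. There are polynomially many outcomes, and we choose one that minimizes $\Psi$.

By (17), the total decrease is at least $\kappa^4\alpha D(\mathcal T)/40$, apart from the corners omitted in Case II. In that case, the omitted corners and the initial value of $2\rho$ together cost at most

$$(8K+1)\,\theta D(\mathcal Q)\le\frac{\kappa^4\alpha}{320k}D(\mathcal Q)\le\frac{\kappa^4\alpha}{80}D(\mathcal T).$$

In both cases the net decrease from the bound in (10) is at least

$$\frac{\kappa^4\alpha}{80}D(\mathcal T)\ge\frac{\kappa^4\alpha}{80}\cdot\frac\theta{4k^2}\cdot\frac1{16b}>1000\varepsilon.$$

It remains to check the sizes of the numbers. The description of each $\Pi$ involves only numbers derived directly from the initial solution of the linear program. The decompositions (P2) divide only by such numbers and by subdeterminants of 0–1 matrices. Hence each step adds only polynomially many bits to a common denominator. □

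A slot edge may occur in corners of several targets. The last lemma shows that this overcounts the gain by only a constant factor.

**Lemma 6.5** *Take any set of registered corners with the same slot edge $ig$, and let $\ell$ be their largest leg. Then their gains add up to at most $5\ell$.*

*Proof* Each target $S$ contributes at most one corner, of gain at most $\min\{\ell,D(S)\}$. Such a target contains $i$ or $g$, and its zone has a point within tree distance $\ell$ of $i$.

The targets containing $i$ are nested, say $S_1,\dots,S_a$ from the bottom up. The path from $i$ to the zone of $S_a$ passes through $S_1,\dots,S_{a-1}$. By (5), we get $D(S_1)+\dots+D(S_{a-2})\le\ell$. So these targets contribute at most $3\ell$.

The targets containing $g$ but not $i$ are also nested. The path from $i$ to the zone of the lowest one passes through all of them. By the same argument they contribute at most $2\ell$. □

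*Proof of Theorem 1.1* Write the final $y$ as a convex combination of pairings, and $\hat f$ as a convex combination of assignments. Draw a pairing $M$ and an assignment $F$ independently. By Lemmas 2.1 and 6.5, the resulting solution has expected cost at most

$$2d(y)+d(\hat f)-\frac15\sum_{\text{registered }(e,e')}\mathrm{gain}\cdot y_e\hat f_{e'}.$$

By Lemma 6.5, the gains registered on a slot edge $e'$ add up to at most $5d_{e'}$. By Lemma 6.3, replacing $\hat f$ by $f$ therefore changes this expression by at most $2\rho$. Since $\chi(s,s')\le ss'$ on $[0,1]^2$, the expected cost is at most $\Psi$.

We try all pairs $(M,F)$ in the two decompositions. By Lemma 6.4 and (1), the best one gives a solution of cost at most

$$4-100\varepsilon\le(4/3-\varepsilon)(3-5\varepsilon)\le(4/3-\varepsilon)\,\mathrm{OPT}.\qquad\square$$

## 7 Conclusion

We have shown that $4/3$ is not the approximation threshold of Δ-DECOM. As in the work of Karlin et al. (2021) on the travelling salesman problem, the improvement is minute, and our algorithm is not meant for practical use.

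The proof depends on the two red points of a triple coming from the same set. This makes the relevant dual solution a packing of odd cuts, almost all of which a nearly minimum matching crosses only once. In 3AP the corresponding matching is bipartite, and a cut in its dual may be crossed arbitrarily often. Our argument therefore does not apply to 3AP.

Natural questions that remain are:

- Is there a substantially smaller ratio for Δ-DECOM, such as $5/4$?
- Does a simple method beat $4/3$, for instance re-optimizing the pairing and the assignment alternately from a random start?
- Do the same techniques improve the known ratios for ride sharing, where every request has both an origin and a destination?
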